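# The Complexity of Symmetry Breaking in Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete symmetry breaking constraint for a permutation group accepts exactly one Boolean assignment from each orbit. Anders, Brenner and Rattan asked whether efficient constraints for a group yield efficient constraints for its subgroups of polynomial index. We show that the answer depends on the form of the constraint. For CNF predicates without additional variables it is no, unconditionally: we construct groups of degree $n$ with predicates of polynomial size that have a subgroup of index $n/2$ requiring $n^{(\log n)/2}$ clauses. For circuits with additional variables it is yes, and the same holds for normal subgroups of any index.

The positive answer yields new hard families. Efficient complete symmetry breaking puts graph isomorphism (GI) in coNP already for primitive groups of order at least $2^{n^\varepsilon}$ other than the symmetric and alternating groups. The same is true for $n\times n$ matrix models whose row and column groups each have order at least $n^{\varepsilon n}$. Finally, for row-column symmetry and circuits whose additional variables are absent or uniquely determined, we strengthen the known conclusion GI ∈ coNP to GI ∈ UP ∩ coUP.

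## 1 Introduction

Static symmetry breaking adds constraints to a formula so that symmetric assignments need not be explored twice. The usual constraints select the lexicographic leader of each orbit. Crawford, Ginsberg, Luks and Roy [6] introduced them and showed that the complete version is NP-hard. Luks and Roy [11] studied their size for restricted groups, with and without additional variables.

Anders, Brenner and Rattan [2] began a classification of permutation groups by the cost of selecting *any* system of representatives. They proved that efficient complete symmetry breaking for row-column symmetry or for proper Johnson groups of fixed arity implies GI ∈ coNP. As far as we know, this containment remains open, although the best running time for GI has since dropped to $n^{o(\log n)}$ [10].

A classification needs ways to move between groups. It is shown in [2, Section 4.3] that a circuit for a subgroup $H$ of polynomial index in $G$ gives a circuit with additional variables for $G$. The first open question of [2] asks for the converse. Its motivation is that large primitive groups contain Johnson actions in subgroups of small index, so a converse would make hardness spread to them. We are not aware of earlier work on this question.

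The difficulty is that an orbit of $G$ may or may not split under $H$. Which case occurs depends on the stabilizer of the assignment. For graphs, stabilizers are obtained from isomorphism tests by attaching gadgets to vertices [13]. A constraint for one fixed group on one fixed domain leaves no room for gadgets.

### 1.1 Our Results

We answer the question for CNF predicates and for circuits with additional variables. We then use the answer to extend the hardness results of [2]. Logarithms are to base 2.

**Subgroups in CNF.** Without additional variables, the converse fails for CNF predicates. The lower bounds hold for every choice of representatives.

**Theorem 1.1.** *The following hold for complete CNF predicates without additional variables.*

1. *For $n=2^L$ with $L\ge7$, there is a group of degree $n$ that has a predicate with at most $n^2\log n$ clauses, and a subgroup of index $n/2$ for which every predicate has at least $n^{(\log n)/2}$ clauses.*
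2. *For every $m$, there is a group of degree $2m$ that has a predicate with $m$ clauses, and a normal subgroup for which every predicate has at least $m2^{(m-1)/2}$ clauses.*
3. *If symmetries may also negate variables, then for infinitely many $n$ there is a group on $n$ variables that has a predicate with $O(n^2)$ clauses, and a subgroup of index at most $n$ that requires $2^{\Omega(n)}$ clauses.*

**Subgroups with Additional Variables.** In the model of the lemma in [2], the converse holds. In fact the total index is irrelevant, as long as the subgroup can be reached in small steps.

**Theorem 1.2.** *Suppose we are given generators for the members of a chain $G=G_0\ge G_1\ge\dots\ge G_r=H$ in $\mathrm{Sym}(n)$ with $|G_{i-1}:G_i|\le k$ for all $i$. Suppose we are also given a complete symmetry breaking circuit for $G$, possibly with additional variables. Then a complete symmetry breaking circuit with additional variables for $H$ can be computed in deterministic time polynomial in $k$ and the input length.*

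This covers subgroups of polynomial index, normal subgroups, pointwise stabilizers, and iterations of these (Lemma 2.1). The main step certifies the stabilizer of an assignment by switching on its true variables one at a time.

The two orbit computations in the proof are the up and down steps of Schmalz's ladder method for double cosets [16]. That method stores representatives of all orbits on every level. We observe that a symmetry breaking circuit can replace these tables, and that $O(n^2)$ evaluations of it suffice.

**Hard Families.** Theorem 1.2 transfers hardness from a subgroup to the whole group.

**Theorem 1.3.** *Fix $\varepsilon>0$. Suppose that a polynomial time algorithm outputs, on input $1^m$, generators of a group $G_m$ and a complete symmetry breaking circuit with additional variables for it. Suppose that for all large $m$, one of the following holds.*

1. *$G_m$ is primitive of some degree $n\ge m$, has order at least $2^{n^\varepsilon}$, and does not contain $\mathrm{Alt}(n)$.*
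2. *$G_m=X\times Y$ acts componentwise on $[n_1]\times[n_2]$, where $n_1,n_2\ge m$, $|X|\ge n_1^{\varepsilon n_1}$ and $|Y|\ge n_2^{\varepsilon n_2}$.*

*Then* GI ∈ coNP.

The first part is the application anticipated in [2]. For the second part, [2] requires $X$ and $Y$ to have polynomial index in the symmetric groups, whereas we allow index about $(n_i!)^{1-\varepsilon}$. On the other side, for every constant $c$ there are factors of order at least $c^{n_i}$ for which symmetry breaking is easy (Remark 5.3).

**Unambiguous Certificates.** The conclusion GI ∈ coNP also follows from a standard derandomization hypothesis [14], so it is weak evidence against efficient constraints. We obtain a stronger conclusion for circuits without additional variables. It also holds under the stricter definition discussed in [2, Section 3.3], in which each accepted assignment has a unique satisfying extension. We call such circuits *unambiguous*. Recall that UP consists of the NP languages with at most one certificate per input.

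**Theorem 1.4.** *The following are equivalent.*

1. *Unambiguous complete symmetry breaking circuits for the row-column groups can be computed in polynomial time.*
2. *The same holds for the Johnson groups of arity 2.*
3. *Some canonical form for graphs is computable in polynomial time with an oracle in* UP ∩ coUP.

*Each of them implies* GI ∈ UP ∩ coUP.

GI is known to lie in SPP [3]. Unambiguous certificates of non-isomorphism for rigid graphs appear as a hypothesis in [1]. We know of no standard derandomization hypothesis that puts GI in UP.

## 2 Preliminaries

### 2.1 Permutation Groups

Groups act on the right and are given by generators. We identify an assignment on $\Omega$ with its set $x\subseteq\Omega$ of true variables. We write $\mathrm{Aut}_G(x)$ for the setwise stabilizer of $x$ in $G$. The stabilizer of a point $e$ is $G_e$, and the pointwise stabilizer of a tuple $a$ is $G_{(a)}$.

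The *row-column group* is $\mathrm{Sym}(n_1)\times\mathrm{Sym}(n_2)$ acting on $[n_1]\times[n_2]$. The *Johnson group of arity $t$* is $\mathrm{Sym}(k)$ acting on the $t$-subsets of $[k]$.

**Algorithms.** The following can be computed in deterministic polynomial time [17]:

- orders, membership and normal closures;
- a generating set of size at most $n^2$ for a group of degree $n$;
- the lexicographically least element of a coset;
- orbits, elements mapping one point to another, and point stabilizers, in any explicitly given action.

The cosets of a subgroup of index $k$, and the action on them, can be computed in time polynomial in $k$ and the input length.

**Accessible Subgroups.** We call $H\le G$ *$k$-accessible* if there is a chain from $G$ down to $H$ in which all indices are at most $k$. Such chains are a classical tool [9]; see [7] for a recent use of the term.

**Lemma 2.1.** *Pointwise stabilizers and normal subgroups of $G\le\mathrm{Sym}(n)$ are $n$-accessible, and the chains can be computed in polynomial time.*

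*Proof.* Fixing one more point costs index at most $n$. For $N\trianglelefteq G$, take $G_i=N\,G_{(1,\dots,i)}$. Then $G_0=G$ and $G_n=N$. Moreover, $|G_{i-1}:G_i|\le|G_{(1,\dots,i-1)}:G_{(1,\dots,i)}|\le n$. ∎

**Primitive Groups.** We use two published bounds.

**Theorem 2.2** (Praeger and Saxl [15])**.** *A primitive group of degree $n$ that does not contain $\mathrm{Alt}(n)$ has order less than $4^n$.*

**Theorem 2.3** (Maróti [12], refining Cameron [5])**.** *Let $G$ be primitive of degree $n>24$ and order at least $n^{1+\log n}$. Then $\mathrm{Alt}(k)^r\le G\le\mathrm{Sym}(k)\wr\mathrm{Sym}(r)$ for some $k$ and $r$. Here the wreath product acts on the $r$-tuples of $t$-subsets of $[k]$ for some $1\le t\le k/2$, so that $n=\binom kt^r$.*

### 2.2 Notions of Symmetry Breaking

We follow the definitions of [2]. Let $\psi(x,z)$ be a Boolean circuit with additional variables $z$. It *accepts* $x\subseteq\Omega$ if $\psi(x,z)=1$ for some $z$. It is a *complete symmetry breaking circuit* for $G\le\mathrm{Sym}(\Omega)$ if it accepts exactly one assignment from each orbit. It is *unambiguous* if for each $x$ there is at most one such $z$. A *CNF predicate* is a CNF formula without additional variables.

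A *canonical form* for $G$ maps each assignment to a member of its orbit and is constant on orbits.

**Nondeterministic Procedures.** Our procedures may guess and may abort. A procedure *certifies* an object if some run does not abort and every run that does not abort outputs a correct description of the object.

Suppose that a canonical form $c$ can be certified in polynomial time. Translate the test $c(x)=x$ into a circuit, with the guesses as additional variables. This gives a complete symmetry breaking circuit in polynomial time. The circuit is unambiguous if exactly one run does not abort, provided that we force unused guesses to be zero.

Conversely, a complete circuit $\psi$ for $G$ gives the following procedure.

> **Canon**$(x)$: Guess $g\in G$ and $z$. Abort unless $\psi(x^g,z)=1$. Return $x^g$ and $g$.

The assignment $x^g$ is the same in every run that does not abort, and it defines a canonical form. The element $g$ may depend on the run.

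## 3 Subgroups and CNF Predicates

Let $D_m$ be the group of order two on the variables $x_1,\dots,x_m,y_1,\dots,y_m$ whose generator $\tau$ swaps $x_i$ and $y_i$ for all $i$. We first show that $D_m$ has no small predicate. The argument counts pairwise conflicts between clauses, as is familiar from the study of dual formulas [8].

**Lemma 3.1.** *Every complete CNF predicate for $D_m$ has at least $m2^{(m-1)/2}$ clauses.*

*Proof.* For $u\in\{0,1\}^m$, the assignment $(u,u)$ is fixed by $\tau$ and is therefore accepted. For $i\in[m]$, two assignments agree with $(u,u)$ outside the $i$-th pair and have $x_i\ne y_i$. They form an orbit. Let $\alpha(u,i)$ be the rejected one, and let $C(u,i)$ be a clause that it falsifies. Let $S(u,i)$ be the set of all $j\ne i$ such that $x_j$ or $y_j$ occurs in $C(u,i)$.

*(Some Clauses Are Long.)* We claim that $j\in S(u,i)$ or $i\in S(u,j)$ whenever $i\ne j$. Suppose that neither holds. Let $\beta$ agree with $\alpha(u,i)$ on the $i$-th pair, with $\alpha(u,j)^\tau$ on the $j$-th pair, and with $(u,u)$ elsewhere.

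Then $\beta$ differs from $\alpha(u,i)$ only on the $j$-th pair, so it falsifies $C(u,i)$. Likewise, $\beta^\tau$ differs from $\alpha(u,j)$ only on the $i$-th pair, so it falsifies $C(u,j)$. The whole orbit of $\beta$ is rejected, which is a contradiction.

It follows that $\sum_i|S(u,i)|\ge\binom m2$ for every $u$. By convexity,
$$\sum_{i=1}^m 2^{|S(u,i)|}\ \ge\ m2^{(m-1)/2}.$$

*(Long Clauses Are Rarely Reused.)* Both $x_i$ and $y_i$ occur in $C(u,i)$. Otherwise, flipping a missing one would give an assignment of the form $(u',u')$ that falsifies the clause. Hence $i$ is the unique index whose two variables occur in the clause with opposite signs.

The clause thus determines $i$, the set $S(u,i)$, and the values $u_j$ for $j\in S(u,i)$. So it is chosen for at most $2^{m-|S(u,i)|}$ pairs $(u,i)$. The number of clauses is therefore at least
$$\sum_{u}\sum_{i}2^{|S(u,i)|-m}\ \ge\ m2^{(m-1)/2}.\qquad∎$$

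*Proof of Theorem 1.1.* If a group fixes some variables, then setting these to zero in a complete predicate leaves a complete predicate for the action on the other variables.

(1) Let $G$ be the direct product of $L$ copies of $D_L$ on disjoint sets of variables. It moves $2L^2\le n$ variables, and it fixes the others. Each factor acts on $2L$ variables, so the truth table of its lex-leader constraint gives a predicate with at most $4^L=n^2$ clauses. The conjunction of these $L$ predicates is complete for $G$.

Let $H$ be generated by the product of the $L$ generators. It has index $2^{L-1}=n/2$ and acts as $D_{L^2}$ on the moved variables. By Lemma 3.1, it requires at least $2^{L^2/2}=n^{(\log n)/2}$ clauses.

(2) The group generated by the $m$ transpositions $(x_i\;y_i)$ has the complete predicate $\bigwedge_i(\overline{x_i}\vee y_i)$. It is abelian and contains $D_m$.

(3) Let $m=2^\ell-1$. Add $\ell$ variables that encode a number $p\in\{0,\dots,m\}$. Let $G$ be generated by $\tau$ and the negations of the individual new variables.

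Accept an assignment if $x$ is lexicographically at most $y$ and $p$ is the length of their longest common prefix. This selects one assignment per orbit. For a fixed value of $p$, the condition consists of $p$ equalities and at most two unit clauses. So $O(m^2)$ clauses suffice in total. The subgroup $D_m$ has index $m+1$, and Lemma 3.1 applies to it. ∎

**Remark 3.2.** The group $D_m$ contains the trivial group with index two. So for CNF, additional variables are also necessary in the upward direction proved in [2]. Moreover, $D_m$ is the automorphism group of a path on $2m$ vertices. The upper bounds in [2, Section 5] for groups of polynomial order, row-interchangeability and trees must therefore be read as bounds for general formulas, or for CNFs with auxiliary variables.

## 4 Subgroups and Additional Variables

Throughout this section, $\psi$ is a complete symmetry breaking circuit for $G\le\mathrm{Sym}(n)$, possibly with additional variables.

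### 4.1 Certifying Stabilizers

It is easy to certify that a permutation stabilizes an assignment. The next lemma certifies that no stabilizing permutation has been left out.

**Lemma 4.1.** *Given $G$, $\psi$ and $x\subseteq[n]$, generators of $\mathrm{Aut}_G(x)$ can be certified in polynomial time, with $O(n^2)$ calls to Canon.*

*Proof.* We start with $\mathrm{Aut}_G(\emptyset)=G$ and add the elements of $x$ one at a time. Suppose that $A=\mathrm{Aut}_G(y)$ is known, and let $u=y\cup\{e\}$ with $e\notin y$. We show how to obtain $A'=\mathrm{Aut}_G(u)$.

*(Point Stabilizer.)* A permutation that fixes $e$ stabilizes $y$ if and only if it stabilizes $u$. Hence $A'_e=A_e$, which we can compute.

*(Coset Representatives.)* For $f\in u$, let
$$T_f=\{a\in A': f^a=e\}=\{a\in G:(u\setminus\{f\})^a=y\text{ and }f^a=e\}.$$
Call Canon on $u\setminus\{f\}$ and on $y$. If the canonical forms differ, then $T_f$ is empty.

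Otherwise, the two returned permutations give some $g\in G$ with $(u\setminus\{f\})^g=y$. The set of all elements of $G$ with this property is $gA$. Thus $T_f$ is nonempty if and only if $f^g$ lies in the orbit $e^A$. In that case, compute $b\in A$ with $f^{gb}=e$ and put $a_f=gb\in T_f$.

*(Correctness.)* Every $a\in A'$ lies in $T_f$ for $f=e^{a^{-1}}\in u$, and then $a_f^{-1}a\in A'_e$. So $A'$ is generated by $A_e$ and the elements $a_f$. This holds whichever permutations Canon returns.

We reduce the generating set after each step. There are at most $n$ steps, each with $O(n)$ calls. ∎

### 4.2 Descending a Chain

*Proof of Theorem 1.2.* Before any guess is made, compute for each $i$ a fixed list of representatives of the left cosets of $G_i$ in $G_{i-1}$.

We define canonical forms $c_i$ for $G_i$ by induction. Let $c_0$ be the form returned by Canon. Let $t_1,t_2,\dots$ be the list for step $i$, and put $c=c_{i-1}(x)$. Since $G_{i-1}=\bigcup_jt_jG_i$, at least one of the assignments $c^{t_j}$ lies in $x^{G_i}$. Set
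$$c_i(x)=c^{t_j}\quad\text{for the least } j\text{ with }c^{t_j}\in x^{G_i}.$$
This depends only on the orbit $x^{G_i}$, so $c_i$ is a canonical form. It remains to certify $c_r(x)$.

*(Invariant.)* After step $i$ we know $c_i(x)$, an element of $G_i$ that maps $x$ to $c_i(x)$, and generators of $\mathrm{Aut}_{G_i}(c_i(x))$. For $i=0$, these come from Canon and Lemma 4.1. All later steps are deterministic.

*(Choosing the Representative.)* Suppose that we know $c=x^g$ with $g\in G_{i-1}$, and $B=\mathrm{Aut}_{G_{i-1}}(c)$. The elements of $G_{i-1}$ that map $c$ to $x$ form the coset $Bg^{-1}$. Therefore
$$c^{t_j}\in x^{G_i}\iff t_jG_i\cap Bg^{-1}\ne\emptyset.$$
The group $B$ acts by left multiplication on the at most $k$ left cosets of $G_i$. The condition says that $t_jG_i$ lies in the orbit of $g^{-1}G_i$. One orbit computation gives the least such $j$, together with some $b\in B$ satisfying $bg^{-1}\in t_jG_i$.

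*(Restoring the Invariant.)* The element $h=t_j^{-1}bg^{-1}$ lies in $G_i$ and maps $c^{t_j}$ to $x$. So $h^{-1}$ maps $x$ to $c_i(x)$. Moreover,
$$\mathrm{Aut}_{G_i}(c^{t_j})=t_j^{-1}\bigl(B\cap t_jG_it_j^{-1}\bigr)t_j.$$
The group in parentheses is the stabilizer of the coset $t_jG_i$ in $B$. We compute it and reduce its generating set.

Each step takes time polynomial in $k$ and the input length. Thus $c_r$ can be certified within the claimed time, and Section 2.2 turns the procedure into a circuit for $H$. ∎

**Remark 4.2.** The only guesses are those inside Canon. Hence a deterministic polynomial time canonical labeling for $G$ gives one for $H$, whenever the chain is given and $k$ is polynomial.

Some restriction on $H$ is needed unless GI ∈ coNP. The group $\mathrm{Sym}(m^2)$ is easy and contains the $m\times m$ row-column group. After adding polynomially many fixed points, the index is at most $2^{n^\varepsilon}$ for any fixed $\varepsilon>0$.

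## 5 Hard Families

We find a hard action inside an accessible subgroup. The following observation lets us discard the rest of the domain.

**Lemma 5.1.** *Let $H\le\mathrm{Sym}(\Omega)$ permute a family $\mathcal B$ of pairwise disjoint nonempty subsets of $\Omega$. A complete circuit for $H$ yields, by substitution, a complete circuit for the group induced on $\mathcal B$.*

*Proof.* Use one variable for all points of each member of $\mathcal B$, and set the remaining points to zero. The unions of members of $\mathcal B$ form an $H$-invariant set of assignments. On this set, $H$ acts as it does on the subsets of $\mathcal B$. ∎

**Lemma 5.2.** *Let $G_m$ be as in Theorem 1.3, with degree $N$ and $m$ large. Then some $N$-accessible subgroup of $G_m$ induces, on a family of pairwise disjoint nonempty sets, either*

- *$\mathrm{Alt}(\ell)$ acting on the 2-subsets of $[\ell]$, or*
- *$\mathrm{Alt}(\ell)\times\mathrm{Alt}(\ell')$ acting on $[\ell]\times[\ell']$,*

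*where $\ell,\ell'\ge m^{\varepsilon/2}/2$.*

*Proof.* *(Primitive Groups.)* For large $n$, Theorem 2.3 gives parameters $k,t,r$. We have $(t,r)\ne(1,1)$, since $G_m$ does not contain $\mathrm{Alt}(n)$. From $n\ge k^r\ge2^r$ we get
$$n^\varepsilon\le\log|G_m|\le rk\log k+r\log r\le k\log n+(\log n)^2.$$
Hence $k\ge n^{\varepsilon/2}$ for large $n$.

The subgroup $\mathrm{Alt}(k)^r$ is normal, so it is $n$-accessible by Lemma 2.1. It acts on $r$ copies of $[k]$. Fixing a point in one of these copies costs index at most $k\le n$.

If $r=1$, then $t\ge2$. Fix a set $R$ of $t-2$ points pointwise. The stabilizer induces $\mathrm{Alt}(k-t+2)$, in its action on pairs, on the domain elements $R\cup\{i,j\}$ with distinct $i,j\notin R$.

If $r\ge2$, fix a set $R$ of $t-1$ points pointwise in each of the first two copies, and fix all points of the other copies. Let $S$ be any $t$-subset. The stabilizer induces $\mathrm{Alt}(k-t+1)^2$ on the domain elements $(R\cup\{i\},R\cup\{j\},S,\dots,S)$ with $i,j\notin R$.

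In both cases the alternating groups have degree greater than $k/2$.

*(Products.)* Let $X\le\mathrm{Sym}(n)$ have order at least $n^{\varepsilon n}$. Consider a block $B$ of an orbit of $X$, where $|B|\ge2$ and $B$ may be the whole orbit. Its stabilizer $\mathrm{Aut}_X(B)$ has index at most $n$ in $X$. It acts primitively on a system of maximal proper blocks inside $B$. Call the induced group a *primitive section* of $X$.

Let $D\ge1$, and suppose that every primitive section of degree $\delta$ has order at most $D^{\delta-1}$. We claim that $|X|\le D^{n-1}$, by induction on $n$. If $X$ is intransitive, multiply the bounds for its orbits. If $X$ is transitive with $\delta$ maximal blocks of size $b$, apply the induction hypothesis to the groups induced on these blocks by their stabilizers. This gives
$$|X|\le D^{\delta-1}\bigl(D^{b-1}\bigr)^\delta=D^{n-1}.$$

Now take $D=n^\varepsilon$. Since $|X|>D^{n-1}$, some primitive section of degree $\delta\ge2$ has order greater than $D^{\delta-1}$. As $\delta!\le\delta^{\delta-1}$, we have $\delta>n^\varepsilon$. For large $n$ we also have $D^{\delta-1}\ge16^{\delta-1}\ge4^\delta$. By Theorem 2.2, the section contains $\mathrm{Alt}(\delta)$.

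Thus a subgroup of index at most two in $\mathrm{Aut}_X(B)$ induces $\mathrm{Alt}(\delta)$ on $\delta$ disjoint sets. Apply this to both $X$ and $Y$. The product of the two resulting subgroups is $N$-accessible, and it acts as required on the products of these sets. ∎

*Proof of Theorem 1.3.* Let $\Gamma$ and $\Delta$ be graphs on $v$ vertices. Choose $m$ polynomial in $v$ and so large that Lemma 5.2 gives $\ell,\ell'\ge v^2+2$. Compute $G_m$ and its circuit, and let $N$ be the degree of $G_m$.

*(Encoding.)* For the action on pairs, we add isolated vertices to a graph until it has $\ell$ vertices. For the product action, we pad its vertex-edge incidence matrix with zeros to size $\ell\times\ell'$.

Under the full symmetric groups, two encodings lie in the same orbit exactly if the graphs are isomorphic. The same is true under the alternating groups. Indeed, the parity of a permutation can be corrected by swapping two added vertices, two added rows, or two added columns.

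*(Certificate.)* The certificate contains a strictly decreasing chain of subgroups, a family of sets, and an identification of this family with the domain of one of the two actions in Lemma 5.2. The chain has length at most $\log N!$, so this takes polynomial space. The certificate also contains the guesses for two calls to Canon.

*(Verifier.)*

1. Check that the chain starts at $G_m$ and has indices at most $N$.
2. Check that the sets are disjoint and nonempty, and that the last group induces the stated action on them with $\ell,\ell'\ge v^2+2$.
3. Use Theorem 1.2 and Lemma 5.1 to compute a complete circuit for this action.
4. Run Canon for this circuit on the encodings of $\Gamma$ and $\Delta$. Accept if neither call aborts and the canonical forms differ.

*(Correctness of Verifier.)* Whenever the first two checks succeed, the circuit is complete, so the canonical forms differ exactly if $\Gamma\not\cong\Delta$. By Lemma 5.2, some certificate passes these checks. ∎

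**Remark 5.3.** The exception in the first part of Theorem 1.3 is necessary unless GI ∈ coNP. For $n\ge3$, both $\mathrm{Sym}(n)$ and $\mathrm{Alt}(n)$ are broken completely by sorting the variables.

For the second part, fix a constant $c$ and choose $d$ with $d!\ge c^d$. For $n$ divisible by $d$, the group $X=Y=\mathrm{Sym}(d)^{n/d}$ has order at least $c^n$. The composition factors of $X\times Y$ have bounded order. For such groups, Babai and Luks [4] compute canonical forms of strings in polynomial time, which gives polynomial time symmetry breaking circuits.

## 6 Unambiguous Certificates

The certificates of non-isomorphism in [2] are not unique, because a graph with automorphisms has many canonical labelings. We remove this freedom by certifying the automorphism group at the same time. For this we individualize vertices as in [13] and select lexicographically least group elements as in [3].

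*Proof of Theorem 1.4.* Assume (1) or (2). Let $\Gamma$ be a graph on $[v]$, and let $a=(a_1,\dots,a_j)$ be a tuple of distinct vertices. Give $a_i$ the color $i$, and give all other vertices the color 0.

*(Encoding.)* We define an assignment $E(\Gamma,a)$ for a group $G$ that depends only on $v$.

- Under (1), it is a $v\times v^2$ matrix. It has the incidence column of each edge. For each vertex of color $i$, it has $i$ columns with a single one in the row of that vertex. All remaining columns are zero.
- Under (2), it is a graph on $4v^2$ vertices. We attach $i+2$ leaves to each vertex of color $i$ and pad with isolated vertices. The original vertices are those of degree at least two.

Let $\psi$ be the unambiguous circuit for $G$. In both cases, two encodings lie in the same orbit exactly if the colored graphs are isomorphic. From any member of the orbit of $E(\Gamma,\emptyset)$, we can read off a graph on $[v]$ that is isomorphic to $\Gamma$.

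For $A\le\mathrm{Aut}(\Gamma)$, let $B(A,a)$ consist of the elements of $\mathrm{Aut}_G(E(\Gamma,a))$ that induce an element of $A_{(a)}$ on the original vertices. This group is computable in polynomial time. To generate it, lift generators of $A_{(a)}$ and add the transpositions of equal columns under (1). Under (2), add instead the transpositions of isolated vertices and of leaves with a common neighbor. If $A=\mathrm{Aut}(\Gamma)$, then $B(A,a)$ is the full stabilizer of $E(\Gamma,a)$.

The *standard list* of a group $A\le\mathrm{Sym}(v)$ is defined as follows. For each pair $i\le u$, in order, it contains the lexicographically least element of $A_{(1,\dots,i-1)}$ that maps $i$ to $u$, if there is one. This list generates $A$, depends only on $A$, and is computable from any generating set.

*(Certificate.)* The certificate contains a list $R$ of permutations of $[v]$. It also contains an element $g_a\in G$ and an assignment $z_a$ for the empty tuple $a$ and for each tuple $a=(1,\dots,i-1,u)$ with $1\le i\le u\le v$. We use a fixed injective encoding of these data, and we write $F_a=E(\Gamma,a)^{g_a}$.

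*(Verifier.)*

1. Check that $R$ consists of automorphisms of $\Gamma$ and is the standard list of $A=\langle R\rangle$.
2. For each $a$, check that $\psi(F_a,z_a)=1$ and that $g_a$ is the least element of $B(A,a)g_a$.
3. Whenever $F_{(1,\dots,i-1,u)}=F_{(1,\dots,i)}$, check that $u$ lies in the orbit of $i$ under $A_{(1,\dots,i-1)}$.
4. Output the graph read off from $F_\emptyset$.

*(Correctness of Verifier.)* Suppose that all checks succeed. By Step 2, each $F_a$ is the accepted member of its orbit. If an automorphism of $\Gamma$ fixes $1,\dots,i-1$ and maps $i$ to $u$, then the two assignments compared in Step 3 are equal.

Hence, for every $i$, the orbit of $i$ under $\mathrm{Aut}(\Gamma)_{(1,\dots,i-1)}$ is contained in its orbit under $A_{(1,\dots,i-1)}$. Multiplying the orbit lengths gives $|A|\ge|\mathrm{Aut}(\Gamma)|$. So $A=\mathrm{Aut}(\Gamma)$, and $R$ is determined.

The elements of $G$ that map $E(\Gamma,a)$ to the accepted member of its orbit now form exactly the coset $B(A,a)g_a$. So $g_a$ is determined. Since $\psi$ is unambiguous, $z_a$ is determined as well. Conversely, these choices pass all checks.

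Every graph therefore has exactly one valid certificate, and the output is a canonical form. The language describing the bits of this output lies in UP ∩ coUP, which proves (3).

*(Converse.)* Assume (3), with canonical form $f$. Guess each oracle answer together with its unique certificate. This computes $f$ with exactly one run that does not abort. Section 2.2 then gives (2).

For (1), view a matrix as a bipartite graph. Attach two leaves to each row vertex and three leaves to each column vertex, and apply $f$. In the result, the row and column vertices can be recognized by their numbers of leaves. Listing them in increasing order yields a canonical form for the row-column group. Again, exactly one run does not abort.

Finally, computing and comparing $f(\Gamma)$ and $f(\Delta)$ in this way gives unique certificates both for isomorphism and for non-isomorphism. ∎

## 7 Conclusion and Future Work

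Complete symmetry breaking with additional variables passes to every subgroup that can be reached by steps of polynomial index. For CNF predicates without additional variables, a single such step can already cost a superpolynomial factor. The first fact extends the hardness results of [2] to all primitive groups of order at least $2^{n^\varepsilon}$ that do not contain the alternating group, and to matrix models with far fewer row and column symmetries.

We have not addressed the second question of [2], on groups of quasi-polynomial order. Two further questions remain.

1. Does Theorem 1.2 hold for unambiguous circuits, or for circuits without additional variables? A counterexample in either model would imply P ≠ NP.
2. For CNF predicates and groups without negations, can the gap in Theorem 1.1 be exponential at polynomial index, or superpolynomial at constant index?
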